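# Iterative Reweighted Recovery of Tall Random Low-Rank Matrices without the Null Space Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear map distinguishes all matrices of rank at most $r$ exactly when its null space contains no nonzero matrix of rank at most $2r$. General guarantees for efficient algorithms ask for much more, such as a null space or restricted isometry property. We show that for tall matrices with a random factor a rank condition is enough, and that conditioning matters only through its logarithm.

Let the null space of an otherwise arbitrary map contain no nonzero matrix of rank at most $R\le n$, and let $\kappa$ be the condition number of the map on such matrices. Let the unknown $m\times n$ matrix have i.i.d. centered Gaussian rows, independent of the map, with any covariance of rank $r$ and norm at most one. A randomized reweighted least squares algorithm recovers it to accuracy $\rho$ with probability $0.99$ whenever
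$$R\ \ge\ (1+\varepsilon)r+C_\varepsilon\frac{n^2}{m}\sqrt{\log(m\kappa/\rho)} .$$
For fixed $\varepsilon$, the number of real arithmetic operations is polynomial in the dimensions and in $\log(\kappa/\rho)$. For such matrices, affine rank minimization therefore has polynomial smoothed complexity with $(1+\varepsilon)m(r+1)+\widetilde O(n^2)$ measurements. The recovery results need a large ratio $m/n$. They give nothing for square matrices or for maps that sample entries.

**Keywords:** Matrix Rank Minimization, Iterative Reweighted Least Squares, Null Space Property, Condition Number, Smoothed Analysis

## 1. Introduction

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ and measurements $b=\mathcal A(X_0)$ of a matrix of rank $r$, the *Affine Rank Minimization Problem* (ARMP) is

$$\begin{array}{ll}\text{minimize}&\operatorname{rank}(X)\\ \text{subject to}&\mathcal A(X)=b.\end{array}\tag{1}$$

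If the null space of $\mathcal A$ contains no nonzero matrix of rank at most $2r$, then $X_0$ is the unique solution. Since (1) is NP-hard in general, it is usually replaced by nuclear norm minimization (Recht et al., 2010) or by the Iterative Reweighted Least Squares algorithms IRLS-$p$ of Mohan and Fazel (2012).

The guarantees for the nuclear norm and for IRLS-1 rest on the *Null Space Property* (NSP). It requires that, for every nonzero matrix in the null space, the $r$ largest singular values sum to less than the remaining ones. A single null matrix that is close to rank one violates the NSP, although it may do no harm to the uniqueness of $X_0$.

Mohan and Fazel observed that reweighting based on the log-determinant solves instances on which the nuclear norm fails. This leads to the question studied here: *Can a reweighted algorithm succeed for every linear map that satisfies a rank condition, however far the map is from satisfying the NSP?*

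### 1.1 Tempered Reweighted Least Squares for ARMP

We give a positive answer for sufficiently tall matrices with a random factor. Write $\mathcal A(X)_i=\langle A_i,X\rangle$. For symmetric $P\in\mathbb R^{n\times n}$ and $K\in\mathbb R^{q\times q}$, define the adjoint pair of maps

$$\mathcal C(P)=\big[\operatorname{Tr}(A_iPA_j^T)\big]_{i,j=1}^q,\qquad \mathcal C^*(K)=\sum_{i,j}K_{ij}A_i^TA_j .$$

Both preserve positive semidefiniteness. In the algorithm below, $P_k$ is the inverse of the IRLS weight matrix.

> **Data:** $\mathcal A$, $b$, and parameters $\eta,\beta,\nu,T$
>
> Initialize $P_0=0$ and $\gamma_0=1$.
>
> **for** $k=0,\dots,T-1$ **do**
>
> 1. Set $K_k=(\gamma_kI+\mathcal C(P_k))^{-1}$ and $D_k=\mathcal C^*(K_k)$.
> 2. Let $f_k(Q)=b^T(\gamma_kI+\mathcal C(P_k+Q))^{-1}b+\operatorname{Tr}(D_kQ)$.
> 3. Draw $Q_k\succ0$ with density proportional to $\pi_k(Q)=(\det Q)^\nu e^{-\beta f_k(Q)}$.
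> 4. Set $P_{k+1}=e^{-\eta}(P_k+Q_k)$ and $\gamma_{k+1}=e^{-\eta}\gamma_k$.
>
> **Result:** $\widehat X=\operatorname{argmin}_X\ \operatorname{Tr}(P_T^{-1}X^TX)+\gamma_T^{-1}|\mathcal A(X)-b|^2$
>
> **Algorithm 1:** Tempered IRLS (tIRLS)

The function $f_k$ is convex. A standard reweighted method would minimize it. Algorithm 1 instead samples from an associated log-concave density, which keeps the weights from adapting too closely to the particular vector $b$.

### 1.2 Contributions

Our only assumption on the map is the following.

**Definition 1.1** *Let $R\le n$. A map with $\|\mathcal A\|\le1$ satisfies the* rank condition *of order $R$ with constant $\kappa$ if*
$$|\mathcal A(Z)|\ge\|Z\|_F/\kappa\quad\text{whenever }\operatorname{rank}(Z)\le R .\tag{2}$$

By compactness, a finite $\kappa$ exists if and only if the null space contains no nonzero matrix of rank at most $R$. In the following summary, $X_0=UV^T$, where $U\in\mathbb R^{m\times r}$ is standard Gaussian and $V$ is any fixed matrix with $\|V\|\le1$. The failure probability and $\varepsilon$ are constants.

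- **Recovery under the rank condition.** For every fixed map satisfying (2), tIRLS recovers $X_0$ to accuracy $\rho$ if
$$R\ge(1+\varepsilon)r+C\,(n^2/m)\sqrt{\log(m\kappa/\rho)}$$
(Theorem 3.7 and Corollary 3.8). It takes $O(\log(m\kappa/\rho))$ iterations of polynomial cost and does not need to know $r$.

- **Two extreme regimes.** If $m$ exceeds a polynomial in $n$ and $\log(\kappa/\rho)$, then order $R=r+1$ suffices, and this cannot be lowered in general. If $R$ is proportional to $n$ and $\kappa/\rho$ is polynomial in $n$, then a large constant ratio $m/n$ suffices for ranks up to $n^{0.99}$.

- **Perturbed signals.** The factor $U$ may be an arbitrary matrix with a Gaussian perturbation of relative size $\sigma$. The rank $r$ in the condition above is then multiplied by $1+1/\sigma$.

- **Smoothed analysis.** Take any map of norm at most one with $(1+\varepsilon)m(r+1)+Cn^2\sqrt{\log(2mn/(\theta\rho))}$ measurements, and add a Gaussian perturbation of size $\theta$. Then $X_0$ can be recovered to accuracy $\rho$ in time polynomial in the dimensions and in $\log(1/(\theta\rho))$ (Theorem 5.2).

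### 1.3 Related Work

Recovery by IRLS-1 under the NSP is due to Mohan and Fazel (2012) and Fornasier et al. (2011). Kümmerle et al. (2026) study its convergence rates. Nonconvex variants converge superlinearly near the solution (Kümmerle and Sigl, 2018; Kümmerle and Mayrink Verdun, 2021).

The guarantees known to us for general maps need $R/r$ to grow polynomially with the condition number. Let $\bar\kappa$ be the ratio of the largest to the smallest value of $|\mathcal A(Z)|$ over unit matrices of rank at most $R$. When $\|\mathcal A\|=1$, the best constant in (2) lies between $\bar\kappa$ and $\sqrt n\,\bar\kappa$. The sharp restricted isometry condition for the nuclear norm (Cai and Zhang, 2014) forces $\bar\kappa<2\sqrt{R/r}$. Greedy and thresholding methods need $R$ of order at least $r\bar\kappa^2$ (Axiotis and Sviridenko, 2021, 2022). McRae and Zhang (2026) give sharp restricted isometry thresholds for a factored formulation. These results hold for every signal and every shape. Ours holds for tall random signals, and it allows $\log\kappa$ to be of order $(mR/n^2)^2$.

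Rank conditions are known to imply uniqueness (Eldar et al., 2012). Efficient algebraic recovery is available for specially designed maps (Gabidulin, 1985; Forbes and Shpilka, 2012). It is also available for generic maps with fixed $r$ and $q$ proportional to $mn$ (Johnston et al., 2023). For isotropic Gaussian maps, Romanov and Gavish (2018) report recovery near the number of degrees of freedom. For sparse vectors, ill-conditioned designs are a known source of computational lower bounds (Zhang et al., 2014; Kelner et al., 2021).

Several of our ingredients come from earlier work:

- The objective behind Algorithm 1 is the Gaussian marginal likelihood that Xin and Wipf (2015) proposed for ARMP. Their work is the closest to ours. It studies invariance and the minima of this objective and reports strong results on ill-conditioned maps, but gives no polynomial-time recovery theorem for general maps.
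- Linearizing the log-determinant follows Wipf and Nagarajan (2010).
- Step 3 is an exponential mechanism (McSherry and Talwar, 2007). Randomizing in order to reuse data is the idea of adaptive data analysis (Dwork et al., 2015).
- Lemma 3.3 uses the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995).

The new step is that a single gradient bound controls both the progress of the weights and the information they reveal about $U$. This gives a recursion in which the conditioning of $\mathcal A$ never appears.

Section 2 derives the algorithm, and Section 3 proves the main results. Section 4 discusses implementation and exact recovery. Section 5 gives the smoothed analysis.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a random scalar or vector $Y$, let $\|Y\|_{L^h}=(\mathbb E|Y|^h)^{1/h}$. Densities of symmetric matrices are taken with respect to Lebesgue measure.

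## 2. Tempered Iterative Reweighted Least Squares (tIRLS)

For $P\succ0$, $\gamma>0$ and $c\in\mathbb R^q$, the ridge regression formula gives

$$c^T(\gamma I+\mathcal C(P))^{-1}c=\min_X\ \Big\{\operatorname{Tr}(P^{-1}X^TX)+\gamma^{-1}|\mathcal A(X)-c|^2\Big\}.\tag{3}$$

The minimizer is $X_c=\mathcal A^*\big((\gamma I+\mathcal C(P))^{-1}c\big)P$, which is linear in $c$.

The auxiliary function of IRLS-0 adds the penalty $\log\det P$ to a weighted least squares objective. Following Xin and Wipf (2015), we take the log-determinant in the space of measurements instead:

$$\Phi(P,\gamma)=b^T(\gamma I+\mathcal C(P))^{-1}b+\log\det\big(I+\mathcal C(P)/\gamma\big).$$

Concavity of the log-determinant gives, for $Q\succeq0$,

$$\Phi(P_k+Q,\gamma_k)-\Phi(P_k,\gamma_k)\le f_k(Q)-f_k(0).\tag{4}$$

Minimizing $f_k$ amounts to minimizing $|K_k^{1/2}(\mathcal A(X)-b)|^2+2\|XD_k^{1/2}\|_*$ over $X$. Each iteration is therefore a randomized weighted nuclear norm step, followed by a geometric decrease of $\gamma$.

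**The signal model.** Throughout Sections 3 and 4,

$$X_0=UV^T,\qquad U=\bar U+G,\qquad b=\mathcal A(X_0)+w,\tag{5}$$

where $G\in\mathbb R^{m\times r}$ has i.i.d. $N(0,1)$ entries. The map $\mathcal A$, the matrices $\bar U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$, and the noise $w$ are fixed before $G$ is drawn. Put

$$\omega=1+\|\bar U\|_F/\sqrt{mr}.$$

Thus $\omega=1$ for centered Gaussian rows, and $\omega=1+1/\sigma$ for a perturbation of relative size $\sigma$.

We normalize so that $\|\mathcal A\|\le1$ and $\omega\|V\|\le1$. This needs an a priori bound on the scale of the signal. A crude bound is enough, because accuracy enters only logarithmically. We also assume $\sum_iA_i^TA_i\succ0$, which follows from (2). Then $D_k\succ0$, so $\pi_k$ is integrable.

**The parameters.** Given $\varepsilon,\delta\in(0,1]$, $\tau>0$ and $H\ge1$, let $\Lambda=\log(4/\delta)$ and set

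$$\eta=\frac{\varepsilon}{16},\quad T=\Big\lceil\frac{4H}{\eta^2}\Big\rceil,\quad h=\Big\lceil\frac\Lambda\eta\Big\rceil,\quad \nu=\frac{h(1+\eta)}{\eta},\quad\beta=\sqrt{\frac{\tau}{32hT}} .\tag{6}$$

The analysis also uses
$$\ell=\eta T=\log(1/\gamma_T),\qquad N=mr+h,\qquad d=\nu n+n(n+1)/2 .$$

## 3. tIRLS: Theoretical results

We first bound the objective along the iterations, without any rank condition. We then use the rank condition to turn this bound into a recovery guarantee.

Identify $U$ with a vector $u\in\mathbb R^{mr}$. Let $B$ be the matrix of the map $u\mapsto\mathcal A(UV^T)$, and let $\Sigma=VV^T$. Then

$$b=Bu+w,\qquad BB^T=\mathcal C(\Sigma),\qquad\|B\|\le1/\omega .$$

Define $K_T$ as in Step 1, and put

$$L_k=(\gamma_kI+\mathcal C(P_k+Q_k))^{-1},\qquad M_k=B^TL_kB,\qquad z_k=B^TL_kb,$$
$$s_k=\operatorname{Tr}(B^TK_kB)=\operatorname{Tr}(D_k\Sigma).$$

Note that $K_{k+1}=e^\eta L_k$, and hence $s_{k+1}=e^\eta\operatorname{Tr}M_k$. By (3), $s_k$ is the expected cost of fitting a fresh Gaussian matrix with row covariance $\Sigma$ using the current weights. The algorithm cannot observe $s_k$, and the main task is to bound it.

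Let $\mathcal F_k$ be the $\sigma$-field generated by $G,Q_0,\dots,Q_{k-1}$.

### 3.1 Convergence of tIRLS

The first lemma bounds the price of sampling instead of minimizing.

**Lemma 3.1** *Let $\mathcal E_k=f_k(Q_k)-f_k(0)$. Then $\mathbb E[e^{\beta\mathcal E_k/2}\mid\mathcal F_k]\le2^d$.*

**Proof** Put $f=f_k-f_k(0)$. By convexity, $f(Q/2)\le f(Q)/2$. Therefore

$$\int_{Q\succ0}(\det Q)^\nu e^{-\beta f(Q)/2}\,dQ\le\int_{Q\succ0}(\det Q)^\nu e^{-\beta f(Q/2)}\,dQ=2^d\int_{Q\succ0}(\det Q)^\nu e^{-\beta f(Q)}\,dQ .$$

Dividing by the last integral proves the claim. ∎

The derivative of $f_k$ at $Q_k$ in the direction $\Sigma$ is $s_k-|z_k|^2$. An exact minimizer would thus satisfy $|z_k|^2\le s_k$. The sample satisfies nearly the same inequality.

**Lemma 3.2** *We have $\mathbb E[\,|z_k|^{2h}\mid\mathcal F_k]\le(e^\eta s_k)^h$.*

**Proof** Condition on $\mathcal F_k$ and drop the index $k$. If $s=0$, then $B=0$ and $z=0$, so assume $s>0$.

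For $t>0$, translation by $t\Sigma$ maps the positive definite cone into itself. Hence

$$\mathbb E\,\frac{\pi(Q+t\Sigma)}{\pi(Q)}\le1 .\tag{7}$$

Since $\mathcal C(\Sigma)=BB^T$, the Woodbury formula gives

$$\frac{\pi(Q+t\Sigma)}{\pi(Q)}=\det(I+tQ^{-1}\Sigma)^\nu\exp\big(\beta t\,z^T(I+tM)^{-1}z-\beta ts\big).$$

Let $\chi=\|Q^{-1/2}\Sigma Q^{-1/2}\|$ and $x=1+t\chi$. The determinant is at least $x$. Moreover $BB^T\preceq\chi\,\mathcal C(Q)\preceq\chi L^{-1}$, so $\|M\|\le\chi$.

With $a=\beta t|z|^2/\nu$, the ratio is therefore at least $(xe^{a/x})^\nu e^{-\beta ts}$. Also $xe^{a/x}\ge x+a\ge1+a$. Choose $t=\nu\eta/(\beta s)$ and write $Z=|z|^2/s$. Then (7) yields

$$\mathbb E(1+\eta Z)^\nu\le e^{\nu\eta}.$$

The weighted AM–GM inequality gives $Z^{\eta/(1+\eta)}\le(1+\eta Z)/(1+\eta)$. Since $\nu\eta/(1+\eta)=h$, we conclude that

$$\mathbb EZ^h\le e^{\nu(\eta-\log(1+\eta))}\le e^{\nu\eta^2/2}\le e^{\eta h}.\qquad∎$$

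To motivate the next step, suppose that $\bar U=0$ and $w=0$, and that $M_k$ were independent of $u$. Averaging over $u$ would give $\mathbb E|z_k|^2=\operatorname{Tr}M_k^2\ge(\operatorname{Tr}M_k)^2/(mr)$. Lemma 3.2 would then bound $s_{k+1}$ by about $\sqrt{mr\,s_k}$, which keeps $s_k$ near or below $mr$.

The weights do depend on $u$. The following identity accounts for this dependence exactly. Define the martingale

$$S_0=\operatorname{vec}(G),\qquad S_{k+1}=S_k+2\beta\big(z_k-\mathbb E[z_k\mid\mathcal F_k]\big).$$

**Lemma 3.3** *Almost surely, $\operatorname{Tr}M_k=\mathbb E\big[\langle z_k,S_{k+1}\rangle\mid Q_0,\dots,Q_k\big]$.*

**Proof** With $\bar u=\operatorname{vec}(\bar U)$, the joint density of $(u,Q_0,\dots,Q_k)$ is

$$\varphi=(2\pi)^{-mr/2}e^{-|u-\bar u|^2/2}\prod_{j=0}^k\frac{\pi_j(Q_j)}{\int\pi_j(Q)\,dQ}.$$

Hold $Q_0,\dots,Q_k$ fixed. Then $P_j$, $D_j$ and $L_j$ are fixed, and $\pi_j$ depends on $u$ only through $b$. In particular,
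$$\nabla_u\log\pi_j(Q_j)=-2\beta z_j .$$

The bound $|z_j|\le|b|/\gamma_j$ holds uniformly in $Q_j$, so we may differentiate the normalizing integral under the integral sign. Its logarithmic gradient is $-2\beta\,\mathbb E[z_j\mid\mathcal F_j]$. It follows that $\nabla_u\log\varphi=-S_{k+1}$.

The field $z_k=M_ku+B^TL_kw$ has divergence $\operatorname{Tr}M_k$ in $u$. Hence

$$\operatorname{div}_u(\varphi z_k)=\varphi\,\big(\operatorname{Tr}M_k-\langle z_k,S_{k+1}\rangle\big).$$

Here $\operatorname{Tr}M_k$ is bounded, and $|z_k|$ and $|S_{k+1}|$ are at most a deterministic constant times $1+|u|$. By Fubini's theorem, for almost every $(Q_0,\dots,Q_k)$ both the $C^1$ field $\varphi z_k$ and its divergence are integrable in $u$. The divergence then integrates to zero, which is the claim. ∎

We also need a standard smoothness inequality (see Pinelis, 1994).

**Lemma 3.4** *Let $a\ge2$, and let $X,Y$ be random vectors in $L^a$ with $\mathbb E[Y\mid X]=0$. Then*
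$$\|X+Y\|_{L^a}^2\le\|X\|_{L^a}^2+(a-1)\|Y\|_{L^a}^2 .$$

Indeed, $t\mapsto\|X+tY\|_{L^a}^2$ has derivative zero at $t=0$, and Hölder's inequality bounds its second derivative by $2(a-1)\|Y\|_{L^a}^2$.

**Theorem 3.5** *Consider the normalized model (5) with the parameters (6), and suppose $|w|\le\eta\sqrt{\gamma_T}$. Let $N_*=e^\tau\omega N$. With probability at least $1-\delta$,*

$$\Phi(P_T,\gamma_T)\le\ell\Big(e^{7\eta}N_*+\frac{2d}{\beta\eta}\Big)\qquad\text{and}\qquad\|U\|_F\sqrt{s_T}\le e^{3\eta}N_* .\tag{8}$$

**Proof** Let $J_k=N(1+2\tau/T)^k$, so that $J_k\le e^{2\tau}N$ for $k\le T$. We first show by induction that

$$\|S_k\|_{L^{2h}}^2\le J_k,\qquad\|s_k\|_{L^h}\le e^{3\eta}J_k .\tag{9}$$

For $k=0$ we have $s_0=\|B\|_F^2\le mr$. Also, by the AM–GM inequality,
$$\mathbb E|S_0|^{2h}=\prod_{j=0}^{h-1}(mr+2j)\le N^h .$$

Suppose that (9) holds for $k$. Lemma 3.2 gives

$$\|z_k\|_{L^{2h}}^2\le e^{4\eta}J_k .\tag{10}$$

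The increment $S_{k+1}-S_k$ has $L^{2h}$ norm at most $4\beta\|z_k\|_{L^{2h}}$. Lemma 3.4, the choice of $\beta$, and the bound $e^{4\eta}\le2$ give

$$\|S_{k+1}\|_{L^{2h}}^2\le J_k+32h\beta^2e^{4\eta}J_k\le J_{k+1}.$$

By Lemma 3.3, Jensen's inequality and the Cauchy–Schwarz inequality,

$$\|s_{k+1}\|_{L^h}=e^\eta\|\operatorname{Tr}M_k\|_{L^h}\le e^\eta\|z_k\|_{L^{2h}}\|S_{k+1}\|_{L^{2h}}\le e^{3\eta}J_{k+1}.$$

This proves (9).

Next we bound $y_k=b^TL_kb$. Since $w^TL_kw\le|w|^2/\gamma_k\le\eta^2$,

$$y_k=\langle u,z_k\rangle+w^TL_kb\le|u||z_k|+\eta\sqrt{y_k}\le|u||z_k|+\tfrac\eta2(1+y_k).$$

Thus $y_k\le e^\eta(|u||z_k|+\eta)$. We have $\|u\|_{L^{2h}}\le|\bar u|+\sqrt N\le\omega\sqrt N$. Together with (10) and $N_*\ge1$, this gives

$$\|y_k\|_{L^h}\le e^\eta(e^{2\eta}N_*+\eta)\le e^{4\eta}N_* .\tag{11}$$

Step 4 of the algorithm multiplies the first term of $\Phi$ by $e^\eta$ and leaves the second term unchanged. Summing (4) over $k$, we obtain

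$$\Phi(P_T,\gamma_T)\le Y+\sum_{k<T}\mathcal E_k,\qquad\text{where }\ Y=|b|^2+(e^\eta-1)\sum_{k<T}y_k .$$

Because $\|B\|\le1/\omega$, we have $\|b\|_{L^{2h}}^2\le(\sqrt N+1)^2\le4N_*$. Also $\eta\ell\ge4$ and $e^\eta-1\le\eta e^\eta$. By (11),
$$\|Y\|_{L^h}\le(\eta+e^{5\eta})\ell N_*\le e^{6\eta}\ell N_* .$$

Since $e^{-\eta h}\le\delta/4$, Markov's inequality shows that each of the bounds

$$Y\le e^{7\eta}\ell N_*,\qquad s_T\le e^{4\eta+2\tau}N,\qquad|u|\le e^\eta\omega\sqrt N$$

fails with probability at most $\delta/4$. Finally, Lemma 3.1 and $d\ge\nu\ge17h$ give

$$\mathbb P\Big(\sum_{k<T}\mathcal E_k>\frac{2Td}{\beta}\Big)\le(2/e)^{Td}\le e^{-h}\le\delta/4 .$$

Outside these four events, (8) holds. ∎

Each eigenvalue of $\mathcal C(P_T)$ of constant size contributes about $\ell$ to $\Phi$. Theorem 3.5 therefore bounds the effective rank of $\mathcal C(P_T)$, whatever the conditioning of $\mathcal A$.

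### 3.2 Performance guarantee for tIRLS

The rank condition enters only through the following deterministic lemma.

**Lemma 3.6** *Let $\mathcal A$ satisfy the rank condition of order $R$ with constant $\kappa$. For $P\succ0$ and $\gamma>0$, put $K=(\gamma I+\mathcal C(P))^{-1}$, $s=\operatorname{Tr}(B^TKB)$ and*
$$\xi^2=\kappa^2\gamma\,\det\big(I+\mathcal C(P)/\gamma\big)^{1/(mR)} .$$
*For every $U$ and every $w$ with $|w|^2\le\gamma$, the minimizer in (3) for $b=\mathcal A(UV^T)+w$ satisfies*
$$\|X_b-UV^T\|_F\le\kappa\xi\,\big(2\|U\|_F\sqrt s+3\big).$$

**Proof** Let $\lambda$ be the $R$th largest eigenvalue of $P$, and let $\Pi_R$ project onto its $R$ leading eigenvectors. The matrices $Z$ with $Z=Z\Pi_R$ form a space of dimension $mR$ on which (2) holds. Hence $\mathcal C(\Pi_R)$ has $mR$ eigenvalues that are at least $\kappa^{-2}$. Since $P\succeq\lambda\Pi_R$,
$$\det(I+\mathcal C(P)/\gamma)\ge\big(1+\lambda/(\kappa^2\gamma)\big)^{mR}.$$
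As $\kappa\ge1$, it follows that $\gamma+\lambda\le\xi^2$.

Now let $\Pi$ project onto the $R-1$ leading eigenvectors, so that $P^{-1}\succeq(I-\Pi)/\lambda$. For every $c$, identity (3) and the Cauchy–Schwarz inequality give
$$\|X_c(I-\Pi)\|_F+|\mathcal A(X_c)-c|\le\xi\sqrt{c^TKc}.$$
Since $\|\mathcal A\|\le1$, we conclude that

$$\|X_c(I-\Pi)\|_F\le\xi\sqrt{c^TKc},\qquad|\mathcal A(X_c\Pi)-c|\le\xi\sqrt{c^TKc}.\tag{12}$$

Let $E_{ij}$ be the matrix whose $i$th row is the transpose of the $j$th column of $V$ and whose other rows vanish. Put $c_{ij}=\mathcal A(E_{ij})$. The matrix $X_{c_{ij}}\Pi-E_{ij}$ has rank at most $R$, so (2) and (12) give
$$\|X_{c_{ij}}-E_{ij}\|_F\le2\kappa\xi\sqrt{c_{ij}^TKc_{ij}} .$$
The vectors $c_{ij}$ are the columns of $B$, so $\sum_{ij}c_{ij}^TKc_{ij}=s$.

For the noise, $w^TKw\le1$ and $|w|\le\xi$. Then (2) and (12) give $\|X_w\|_F\le3\kappa\xi$. By linearity,
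$$X_b-UV^T=\sum_{i,j}U_{ij}(X_{c_{ij}}-E_{ij})+X_w,$$
and the Cauchy–Schwarz inequality completes the proof. ∎

We can now state the main result.

**Theorem 3.7** *There is an absolute constant $C_0$ with the following property. Let $\mathcal A$ satisfy the rank condition of order $R\le n$ with constant $\kappa$, and let $X_0$ and $b$ follow (5) with $\omega\|V\|\le1$. Let $\varepsilon,\delta,\rho\in(0,1]$, $\tau>0$ and $H\ge\log(5mn\kappa^2/\rho)$. Suppose that $|w|\le(\varepsilon/16)e^{-40H/\varepsilon}$ and*

$$R\ \ge\ (1+\varepsilon)e^\tau\omega r+\frac\Delta m,\qquad\text{where }\ \Delta=\frac{C_0\,n\,(n+\Lambda/\varepsilon^2)}{\varepsilon^{5/2}}\sqrt{\frac{\Lambda H}{\tau}} .\tag{13}$$

*Then, with probability at least $1-\delta$ over $G$ and the random draws, Algorithm 1 with the parameters (6) returns $\widehat X$ with $\|\widehat X-X_0\|_F\le\rho$.*

**Proof** From (6) we have $h\le2\Lambda/\eta$, $T\le5H/\eta^2$ and $d\le n(n+3\Lambda/\eta^2)$. Hence $|w|\le\eta\sqrt{\gamma_T}$, and Theorem 3.5 applies. For $C_0$ large enough,

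$$\frac{2e^\eta d}{\beta\eta}\le39\,\eta^{-5/2}d\sqrt{\Lambda H/\tau}\le\Delta .$$

Condition (13) implies $e^\tau\le n$, so $\tau\le H$. It also implies

$$m\ge\Delta/n\ge C_0(n+\Lambda/\varepsilon^2).\tag{14}$$

For large $C_0$ this gives $h\le\eta m$, and so $N\le e^\eta mr$. Since $e^{9\eta}\le1+\varepsilon$, condition (13) now yields

$$e^\eta\Big(e^{7\eta}N_*+\frac{2d}{\beta\eta}\Big)\le(1+\varepsilon)e^\tau\omega mr+\Delta\le mR .\tag{15}$$

On the event (8) we therefore have
$$\log\det\big(I+\mathcal C(P_T)/\gamma_T\big)\le e^{-\eta}\ell mR,\qquad\|U\|_F\sqrt{s_T}\le mn .$$

Apply Lemma 3.6 with $P=P_T$ and $\gamma=e^{-\ell}$. Since $1-e^{-\eta}\ge\eta/2$ and $\eta\ell\ge4H$,
$$\xi^2\le\kappa^2e^{-(1-e^{-\eta})\ell}\le\kappa^2e^{-2H}.$$
Hence $\|\widehat X-X_0\|_F\le5mn\kappa^2e^{-H}\le\rho$. ∎

**Corollary 3.8** *Let $\bar U=0$, $w=0$ and $\|V\|\le1$. Let $\mathcal A$ satisfy the rank condition of order $R\le n$ with constant $\kappa$, and let $H=\log(5mn\kappa^2/\rho)$. Fix $\delta$. With suitable parameters, the conclusion of Theorem 3.7 holds in each of the following cases.*

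*(a) $R\ge(1+\varepsilon)r+C\,n^2\sqrt H/m$, where $\varepsilon\in(0,1]$ and $C$ depends only on $\varepsilon$ and $\delta$.*

*(b) $R=r+1$ and $m\ge C\,r^3n(n+r^2)\sqrt H$, where $C$ depends only on $\delta$.*

*(c) $R\ge\alpha n$, $r\le n^{1-\zeta}$, $\kappa/\rho\le n^c$, $n\ge C$ and $Cn\le m\le n^c$, where $\alpha,\zeta,c>0$ and $C$ depends only on $\alpha,\zeta,c,\delta$.*

**Proof** For (a), use $\varepsilon/4$ in place of both $\varepsilon$ and $\tau$ in (13).

For (b), take $\varepsilon=\tau=1/(8r)$. The first term of (13) is then at most $r+1/2$, and the second is at most $1/2$.

For (c), take $\varepsilon=1$ and $\tau=(\zeta/2)\log n$. The first term is at most $2n^{1-\zeta/2}$. The ratio $H/\tau$ is bounded, so the second term is $O(n^2/m)$. Both are at most $\alpha n/2$ when $C$ is large. ∎

In case (b), the order $r+1$ cannot be replaced by $r$, however large $m$ is. Let $r=1$, $n=2$ and $m$ be even, and let $J$ be orthogonal and skew-symmetric. The map
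$$\mathcal A([x_1\ x_2])=(x_1+Jx_2)/\sqrt2$$
satisfies the rank condition of order one with $\kappa=\sqrt2$. Yet $b$ has the same distribution for $V=(1,0)^T$ and $V=(0,1)^T$, so no algorithm can succeed with high probability for both.

## 4. A polynomial-time implementation of tIRLS

We count operations on real numbers. Evaluations of elementary functions and draws of scalar random variables have unit cost.

### 4.1 Sampling the weights

Apart from Step 3, Algorithm 1 consists of linear algebra. Step 3 can be carried out approximately with a standard log-concave sampler.

**Proposition 4.1** *Under the hypotheses of Theorem 3.7, Algorithm 1 can be implemented with a number of operations polynomial in $m,n,q,H,1/\varepsilon$ and $1/\delta$. The failure probability increases by at most $\delta$.*

The proof is in Appendix A.

### 4.2 Exact recovery

Without noise, and with $R\ge2r$, one run at a fixed accuracy can be followed by the usual Gauss–Newton iteration. Let $Y_0$ be a best rank-$r$ approximation of $\widehat X$. Given $Y_j$, let $Z_j$ minimize $|\mathcal A(Z)-b|$ over the tangent space $\mathcal T_j$ of the rank-$r$ matrices at $Y_j$. Let $Y_{j+1}$ be a best rank-$r$ approximation of $Z_j$.

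**Proposition 4.2** *In Theorem 3.7, suppose also that $w=0$, $R\ge2r$ and $\rho\le\sigma_r(V)/(16\kappa)$. With probability at least $1-2\delta$, for every $j\ge0$,*
$$\|Y_j-X_0\|_F\le2^{-2^j}\sigma_r(X_0).$$

**Proof** Projecting out the column space of $\bar U$ shows that $\sigma_r(U)$ is at least the smallest singular value of an $(m-r)\times r$ standard Gaussian matrix. That value is at least $\sqrt{m-r}-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). By (14), $\sigma_r(U)\ge1$ with probability at least $1-\delta$. On this event, $\sigma:=\sigma_r(X_0)\ge\sigma_r(V)$.

Let $a_j=\|Y_j-X_0\|_F$. Then $a_0\le2\rho\le\sigma/(8\kappa)$. While $a_j<\sigma$, the matrix $Y_j$ has rank $r$. Let $\Pi$ and $\Pi'$ project onto its column and row spaces. The component of $X_0$ orthogonal to $\mathcal T_j$ is

$$(I-\Pi)X_0(I-\Pi')=(I-\Pi)(X_0-Y_j)\,X_0^{+}\,(X_0-Y_j)(I-\Pi'),$$

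which has Frobenius norm at most $a_j^2/\sigma$. Matrices in $\mathcal T_j$ have rank at most $2r$, so (2) gives $\|Z_j-X_0\|_F\le(\kappa+1)a_j^2/\sigma$. Therefore $a_{j+1}\le4\kappa a_j^2/\sigma$. By induction, $4\kappa a_j/\sigma\le2^{-2^j}$. ∎

## 5. Smoothed analysis of ARMP

In smoothed analysis (Spielman and Teng, 2004), an arbitrary instance receives a small random perturbation. Let $\mathcal A_0:\mathbb R^{m\times n}\to\mathbb R^q$ be any map with $\|\mathcal A_0\|\le1$. Let

$$\mathcal A=\mathcal A_0+\theta\,\mathcal G,\qquad0<\theta\le1,\tag{16}$$

where the $q\times mn$ matrix of $\mathcal G$ has i.i.d. $N(0,1/q)$ entries. A small perturbation need not produce the NSP, but it does produce the rank condition.

**Lemma 5.1** *Let $\varepsilon\in(0,1]$, $R\le n$ and $q\ge(1+\varepsilon)(m+n+1)R$. With probability at least $1-e^{-mR}-e^{-q/2}$, the map $\mathcal A/(4\sqrt{mn})$ satisfies the rank condition of order $R$ with $\kappa=(400\sqrt{mn}/\theta)^{2/\varepsilon}$.*

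The proof is a standard covering argument, given in Appendix B.

**Theorem 5.2** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\mathcal A$ be as in (16). Let $X_0=GV^T$, where $V$ is fixed with $\|V\|\le1$, and $G\in\mathbb R^{m\times r}$ is standard Gaussian and independent of $\mathcal A$. Let $\rho\in(0,1]$, and suppose that*

$$q\ \ge\ (1+\varepsilon)\,m(r+1)+Cn^2\sqrt{\log\frac{2mn}{\theta\rho}} .$$

*Then, from $\mathcal A$, $\mathcal A(X_0)$ and $\theta$, one can compute $\widehat X$ with $\|\widehat X-X_0\|_F\le\rho$ with probability at least $1-\delta$. The number of operations is polynomial in $m,n,q$ and $\log(1/(\theta\rho))$.*

**Proof** If $q\ge mn$, then $\mathcal A$ is almost surely injective and we solve a linear system. So assume $q<mn$.

Put $\varepsilon'=\varepsilon/3$, $\kappa=(400\sqrt{mn}/\theta)^{2/\varepsilon'}$ and $H=\log(5mn\kappa^2/\rho)$. Let
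$$R=\big\lceil(1+\varepsilon')r+C'n^2\sqrt H/m\big\rceil,$$
where $C'$ is at least the constant of Corollary 3.8(a) for $\varepsilon'$ and $\delta/4$.

For $C$ large enough, the hypothesis gives $q\ge(1+\varepsilon')(mR+2n^2)$. Hence $R<n$ and $q\ge(1+\varepsilon')(m+n+1)R$. Since $q\ge mR\ge C'$, the failure probability in Lemma 5.1 is at most $\delta/2$ when $C'$ is large. Conditionally on $\mathcal A$, apply Corollary 3.8(a) and Proposition 4.1 to the rescaled map. ∎

At least $mr$ measurements are needed for exact recovery, even when a full-rank $V$ is known. The count in Theorem 5.2 is within a factor $1+\varepsilon+o(1)$ of this bound when $r\to\infty$ and $mr$ dominates the second term.

**Correlated Gaussian measurements.** Suppose that the $A_i$ are i.i.d. centered Gaussian with an arbitrary $mn\times mn$ covariance of condition number $\chi$. Scale the covariance to have norm $1/(9mnq)$, and split off its isotropic part. This writes $\mathcal A$ in the form (16) with $\theta=(9mn\chi)^{-1/2}$, where $\|\mathcal A_0\|\le1$ except with probability $e^{-q/2}$. The correlations thus cost only a factor of order $\sqrt{\log(mn\chi/\rho)}$, and only in the $n^2$ term.

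**Comparison with the nuclear norm.** Theorem 5.2 is false for nuclear norm minimization. Let $\mathcal A_0$ read $q$ distinct entries, none of them in the last column. Take $r=1$, $V=(1,\dots,1)^T/\sqrt n$ and $\theta=1/(13n\sqrt{mn})$.

With probability at least $1-e^{-q/2}$ we have $\|\mathcal G\|\le3\sqrt{mn}$, and then $\mathcal A$ has a right inverse of norm at most $2$. Setting the last column of $X_0$ to zero lowers the nuclear norm by at least $\|X_0\|_*/(2n)$. Feasibility can be restored by a correction of nuclear norm at most $6\theta\sqrt{mn}\,\|X_0\|_*$, which is smaller. So $X_0$ is not a minimizer, even when $q=m(n-1)$.

## 6. Conclusions and future directions

For sufficiently tall low-rank matrices with a Gaussian or Gaussian-perturbed factor, a rank condition on the null space is enough for polynomial-time recovery. The condition number affects the running time through its logarithm. It affects the required order of the rank condition through the square root of its logarithm.

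### 6.1 Future directions

**Square matrices.** By (14), the recovery theorem needs $m/n$ to exceed a large constant. The term $n^2$ comes from the dimension of the weight matrix in Lemma 3.1. We do not know whether it can be replaced by $nr$ times logarithmic factors, which would cover the square case.

**Matrix completion.** Theorem 3.5 applies to maps that sample entries, provided every column is sampled. Lemma 3.6 does not, because an unobserved entry gives a null matrix of rank one. A version of that lemma that is local to the row space of $X_0$ would be needed.

**Faster and deterministic variants.** The constants above are large, general log-concave sampling is expensive, and we have run no numerical experiments. It is open whether the deterministic algorithm of Xin and Wipf (2015) has the same guarantee.

## Appendix A. Proof of Proposition 4.1

We use the following classical fact (Applegate and Kannan, 1991; Lovász and Vempala, 2007). Let a convex body be given by a membership oracle, contain a known unit ball, and have diameter at most $L$. Let $\psi$ be a convex $L$-Lipschitz function on it, given by an evaluation oracle. Then the density proportional to $e^{-\psi}$ can be sampled within total variation distance $\zeta$, in time polynomial in the dimension, $L$ and $1/\zeta$.

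By (11), the bound on $|b|$ that follows it, and (15), the exact algorithm satisfies $\mathbb E[b^TK_kb]\le4N_*\le4mn$ for every $k$. Put $F=8mnT/\delta$, and stop if $b^TK_kb>F$ for some $k<T$. This happens with probability at most $\delta/2$. By coupling, it is enough to carry out each remaining draw within total variation distance $\zeta=\delta/(2T)$.

Change variables to $\widetilde Q=\beta D_k^{1/2}QD_k^{1/2}$. The density becomes proportional to $e^{-\psi}$, where

$$\psi(\widetilde Q)=\operatorname{Tr}\widetilde Q-\nu\log\det\widetilde Q+\beta\,b^TL(Q)b,\qquad L(Q)=(\gamma_kI+\mathcal C(P_k+Q))^{-1}.$$

This function is convex. Since $\beta\le1$, we have $\operatorname{Tr}\widetilde Q\le\beta\mathcal E_k+F$. By Lemma 3.1, $\operatorname{Tr}\widetilde Q$ exceeds $F'=F+2d+2\log(3/\zeta)$ with probability at most $\zeta/3$.

Translating $\widetilde Q$ by $I/n$ does not increase the last term of $\psi$. As in (7), it follows that $\mathbb E\det(I+\widetilde Q^{-1}/n)^\nu\le e$. Hence $\|\widetilde Q^{-1}\|>9n/\zeta$ with probability at most $\zeta/3$.

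We may therefore restrict the density to the convex body
$$\big\{\widetilde Q\succeq\tfrac{\zeta}{9n}I,\ \operatorname{Tr}\widetilde Q\le F'\big\},$$
which has polynomial diameter and contains the unit ball about $2I$.

The gradient of the last term of $\psi$ is $-D_k^{-1/2}\mathcal C^*\big(L(Q)bb^TL(Q)\big)D_k^{-1/2}$. Since $L(Q)bb^TL(Q)\preceq FK_k$, its operator norm is at most $F$. Thus $\psi$ is Lipschitz on the body with constant $\sqrt n\,(1+9n\nu/\zeta+F)$. Running the sampler with accuracy $\zeta/3$ completes the proof. ∎

## Appendix B. Proof of Lemma 5.1

With probability at least $1-e^{-q/2}$, we have $\|\mathcal G\|\le2+\sqrt{mn/q}\le3\sqrt{mn}$ (Davidson and Szarek, 2001). Then $\|\mathcal A\|\le L:=4\sqrt{mn}$.

For a fixed $Z$ with $\|Z\|_F=1$, the vector $\mathcal A(Z)$ is Gaussian with covariance $\theta^2I/q$. Its density is at most $(q/(2\pi\theta^2))^{q/2}$, and the unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Hence, for every $\alpha>0$,
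$$\mathbb P\big(|\mathcal A(Z)|\le2\alpha\big)\le(4\alpha/\theta)^q .$$

Choose $\alpha$ so that $4\alpha/\theta=(\theta/(36eL))^{1/\varepsilon}$, and let $D=(m+n+1)R$. The unit matrices of rank at most $R$ have an $(\alpha/L)$-net of size at most $(9L/\alpha)^D$ (Candès and Plan, 2011, Lemma 3.1). The probability that some point of the net has $|\mathcal A(Z)|\le2\alpha$ is at most

$$(9L/\alpha)^D(4\alpha/\theta)^{(1+\varepsilon)D}=\big[(36L/\theta)(4\alpha/\theta)^\varepsilon\big]^D=e^{-D}.$$

Outside these two events, $|\mathcal A(Z)|\ge\alpha$ for every unit matrix $Z$ of rank at most $R$. Thus $\mathcal A/L$ satisfies (2) with constant $L/\alpha\le(400\sqrt{mn}/\theta)^{2/\varepsilon}$. ∎
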